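# Three Flops per Entry: Asymptotically Optimal Arithmetic for Symmetric Tensor Times Same Vector in Order Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term of the arithmetic cost of multiplying a symmetric tensor by one vector along all modes but one. Each addition, subtraction, multiplication and division counts as one flop. For a tensor of fixed order $d\ge3$ and dimension $n$, given by its $N$ distinct entries, we present an algorithm that uses $3N+O(n^{d-1})$ flops, including at most $n$ divisions. We prove that every exact algorithm built from these four operations, in characteristic zero, needs at least $3N-2n$ flops. The lower bound assumes neither atomicity nor linearity in the tensor entries.

For $d=3$ the optimal cost is therefore $n^3/2+O(n^2)$, a quarter of the cost of the communication-optimal atomic algorithm of Al Daas et al. On their processor counts, and under a divisibility condition on $n$, we attain this cost in parallel without sending any additional words.

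## 1 Introduction

Symmetry reduces the storage for an $n\times n\times n$ tensor from $n^3$ words to about $n^3/6$. It is less clear how much arithmetic it can save, because each stored entry contributes to several outputs. We study this question for the Symmetric-Tensor-Times-Same-Vector (STTSV) computation
$$\mathbf y=\mathcal A\times_2\mathbf x\times_3\mathbf x,$$
which dominates the cost of the higher-order power method.

Al Daas, Ballard, Grigori, Kumar, Rouse and Vérité [1] found the leading term of the parallel communication cost of STTSV for *atomic* algorithms, which evaluate each product $a_{ijk}x_jx_k$ on a single processor. Their algorithm performs about $2n^3$ flops. They point out that reusing partial results can lower this count. The example they give, two successive contractions, needs about $n^3$ flops but communicates asymptotically more, and they leave its study to future work.

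We determine how far the arithmetic can be reduced, and we show that the full reduction needs no additional communication. Let $N=\binom{n+d-1}{d}$ be the number of distinct entries of a symmetric tensor of order $d$. Our contributions are:

1. A lower bound for applying a parameter-dependent matrix to a vector, valid for all straight-line programs with division in characteristic zero (Theorem 1).
2. A lower bound of $3N-2n$ flops for one exact STTSV of any order $d\ge2$ (Theorem 2). It holds even if operations on $\mathbf x$ alone are free and the tensor is stored in any fixed linear basis.
3. An algorithm with $3N+O(n^{d-1})$ flops for every fixed $d\ge3$, which uses at most $n$ divisions and $n$ zero tests. Both bounds extend to sparse tensors (Theorem 3 and Corollary 1).
4. A parallel algorithm for $d=3$ with $n^3/(2P)+O(n^2/P^{2/3})$ flops per processor and exactly the communication cost of [1] (Theorem 4). Here $P=q(q^2+1)$ for a prime power $q$, and $(q+1)P$ divides $n$.

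For $d=3$, the leading terms compare as follows.

| Method or bound | Flops | Per stored entry |
|---|---|---|
| Atomic algorithm of [1] | $2n^3$ | 12 |
| Two contractions using symmetry [1] | $n^3$ | 6 |
| Horner's rule with reverse differentiation | $2n^3/3$ | 4 |
| **Our algorithm** | $n^3/2$ | **3** |
| **Our lower bound** | $n^3/2$ | **3** |
| Classical lower bound | $n^3/3$ | 2 |

The algorithm multiplies each entry once and adds the product to two accumulators. The unwanted factors that this introduces are divided out at the end.

Most of the work is in the lower bound. One classical argument shows that about $2N$ operations must combine two quantities that depend on the tensor. Another shows that $N$ operations must be multiplications or divisions. The two counts cannot simply be added, since a product of two tensor-dependent quantities appears in both. We control this overlap by a transcendence degree argument.

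Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 proves three algebraic lemmas, from which Section 5 derives the lower bounds. Sections 6 and 7 give the sequential and parallel algorithms. Section 8 lists the questions that remain.

## 2 Related Work

STTSV evaluates the gradient of a homogeneous polynomial. Applying reverse differentiation [3] to a multivariate Horner scheme gives $4N+O(n^{d-1})$ flops. For $d=3$, the inner loop over $i>j>k$ is
$$t_{ij}\mathrel{+}=a_{ijk}x_k,\qquad y_k\mathrel{+}=a_{ijk}(x_ix_j),$$
with $x_ix_j$ precomputed. This is the smallest total count that we know from earlier work.

Schatz et al. [12] exploit symmetry through blocked storage and reuse of intermediate tensors. Aksoy et al. [2] and Shivakumar et al. [14] accelerate STTSV for tensors that represent nonuniform hypergraphs. Solomonik and Demmel [15] reduce the number of multiplications in symmetric contractions at the price of extra additions. Ye and Lim [17] show that the symmetric matrix-vector product has bilinear complexity $n(n+1)/2$. These results do not determine the total number of operations.

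Our algorithm borrows an idea of Shaw and Traub [13]. To evaluate a univariate polynomial and its derivatives, they scale the coefficients by powers of the variable, combine them by additions, and divide at the end. Scaling each tensor entry by its full monomial would cost too much. We scale by only part of the monomial and choose the accumulators so that the remaining factor can be applied later.

The optimality of Horner's rule goes back to Belaga [4], Pan [11] and Borodin [5]. Winograd [16] extended Pan's substitution method to products of a matrix and a vector, and Kirkpatrick and Kedem [10] gave general bounds on additions. See [6] for a systematic account. For STTSV these methods give $N$ multiplications or divisions, and $2N-O(n)$ operations in total.

The transposition principle relates the additive complexity of a matrix to that of its transpose [9]. For programs whose intermediate results are all linear in the tensor, it combines with Winograd's bound to give $3N-O(n)$. Lemma 1 below adapts the transposition count, using transcendence degree in the manner of [4]. Lemmas 2 and 3 are the new steps, and they remove the linearity restriction.

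## 3 Notations and Preliminaries

Let $\mathcal A$ be a symmetric tensor of order $d$ and dimension $n$ over a field $K$ of characteristic zero. STTSV computes
$$y_i=\sum_{i_2,\dots,i_d}a_{ii_2\dots i_d}x_{i_2}\cdots x_{i_d}=\frac1d\,\partial_i f(\mathbf x),
\qquad
f(\mathbf x)=\sum_{i_1,\dots,i_d}a_{i_1\dots i_d}x_{i_1}\cdots x_{i_d},$$
where $\partial_i=\partial/\partial x_i$. We write the distinct entries as a vector $\mathbf a=(a_1,\dots,a_N)$. Then $\mathbf y=M(\mathbf x)\mathbf a$ for a matrix $M$ of polynomials. Constants in $O(\cdot)$ may depend on $d$.

### 3.1 Computation Model

Treat the inputs as indeterminates, and put
$$F=K(x_1,\dots,x_n),\qquad E=F(a_1,\dots,a_N).$$

**Definition 1.** A *program* is a finite sequence of operations $+,-,\times,\div$ in $E$. Each operand is an input, a constant from $K$, or an earlier result, and no divisor is the zero element of $E$. Each operation costs one *flop*.

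In the lower bounds we also provide every element of $F$ for free, which only strengthens them. Copying is free, so the bounds apply to the total work of a parallel algorithm under any distribution or replication of the inputs.

Over $\mathbb R$, the bounds also apply to the worst-case cost of algorithms that branch on comparisons and have finitely many execution paths. Each path is followed on a semialgebraic set, and one of these sets has nonempty interior. The operations on that path compute $\mathbf y$ as a vector of rational functions, so they form a program.

Our bound depends on two invariants of $M$.

**Definition 2.** Let $M\in F^{m\times N}$ have no zero row or column.

- $\nu(M)$ is the number of distinct lines in $F^m$, other than coordinate axes, that are spanned by a column of $M$.
- $\tau(M)$ is the dimension of the $F$-span of the rows of all the matrices $\partial^\alpha M$ with $|\alpha|\ge1$. Here $\alpha$ is a multi-index and derivatives are taken entrywise.

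## 4 Algebraic Results

Fix $M$ as in Definition 2 and a program that computes $\mathbf y=M\mathbf a$.

We first describe the program by a graph. Call the elements of $F$ *scalars*. Replace every result that lies in $F$ by that scalar, and then discard operations that are no longer used to produce an output. The *nodes* are the inputs $a_e$ and the remaining operations. We use the same letter for a node and its value, which is nonzero because it lies outside $F$.

An operation node is *binary* if both its operands are nodes, and *unary* if one operand is a scalar. Let $B$ and $U$ be the numbers of binary and unary nodes. The program uses at least $B+U$ flops.

For each occurrence of a node $u$ as an operand of $g$, draw an edge $u\to g$. Label it with the partial derivative $c$ of the operation with respect to that operand:
$$c=\pm1\quad\text{for }+,-,\qquad\qquad c=\pm g/u\quad\text{for }\times,\div. \tag{1}$$
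Add $m$ sinks, and join the node $y_i$ to sink $i$ by an edge labelled $1$. Since $M$ has no zero column, every node has an outgoing edge. By the chain rule, the sum over all paths from $a_e$ to sink $i$ of the products of their labels is $M_{ie}$.

Next we normalize the labels. Choose one outgoing edge of each node and call it *primary*. Give each sink the *scale* $\lambda=1$. In reverse program order, set $\lambda_u=\lambda_h/c$, where the primary edge of $u$ leads to $h$ and has label $c$. Define the *weight* of any edge $u\to h$ with label $c$ as
$$w=c\,\lambda_u/\lambda_h. \tag{2}$$
Primary edges have weight $1$.

Let $\Gamma\subset E^\times$ be the multiplicative group generated by $-1$ and the node values. By (1), all scales and weights belong to $\Gamma$. Let $L_0$ be the field generated over $F$ by the weights.

**Lemma 1.** *The field $L_0$ contains all the scales $\lambda_{a_e}$ and $\lambda_{y_i}$, and*
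$$\operatorname{trdeg}_F L_0\le B+m-N-\nu(M).$$

*Proof.* The scale $\lambda_{y_i}$ is the weight of the edge into sink $i$, so it lies in $L_0$.

Assign the $i$th unit vector of $E^m$ to sink $i$. In reverse order, assign to each node the vector
$$W_u=\sum_{u\to h}w\,W_h\in L_0^m.$$
By (2) and the chain rule, $W_{a_e}=\lambda_{a_e}M_e$, where $M_e$ is column $e$ of $M$. This column is nonzero and has entries in $F$, so $\lambda_{a_e}\in L_0$.

There are $2B+U+m$ edges and $N+B+U$ nodes. Hence exactly $T=B+m-N$ edges are not primary. Evaluate each sum $W_u$ one term at a time, beginning with the primary edge. This produces a list consisting of the unit vectors followed by $T$ vectors of the form
$$v=v'+w\,v''. \tag{3}$$
Here $v'$ and $v''$ occur earlier in the list, and each non-primary edge supplies the weight $w$ for one step. The entries of $v'$ and $v''$ are polynomials in the weights of earlier steps. Every $W_u$ occurs in the list.

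Take a line counted by $\nu(M)$, and let $\ell$ be its $E$-span. The list contains a nonzero vector of $\ell$, namely some $W_{a_e}$. The first such vector $v$ is not a unit vector, so it has the form (3).

If $v''$ belonged to $\ell$, then so would $v'$. One of the two would be nonzero, contradicting the choice of $v$. Hence there is a linear functional $\varphi$ with coefficients in $F$ that vanishes on $\ell$ but not on $v''$. It follows that
$$w=-\varphi(v')/\varphi(v''),$$
so $w$ lies in the field generated over $F$ by the weights of earlier steps.

Distinct lines give distinct steps. Thus $L_0$ is generated over $F$ by $T-\nu(M)$ of the weights. ∎

The next lemma says that a node and its scale together add at most one degree of freedom. Write $\rho_g=\lambda_g/g$.

**Lemma 2.** *For every node $g$, we have $\operatorname{trdeg}_{L_0}L_0(g,\lambda_g)\le1$.*

*Proof.* We use induction in program order. For an input, the claim follows from $\lambda_{a_e}\in L_0$. If $g$ is unary with node operand $u$, then (1) and (2) give $g,\lambda_g\in L_0(u,\lambda_u)$.

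Suppose that $g=u\pm v$ is binary. By (2), the ratios $\lambda_u/\lambda_g$ and $\lambda_v/\lambda_g$ lie in $L_0$. If $\lambda_g$ is algebraic over $L_0$, the claim is immediate. Otherwise $\lambda_u$ and $\lambda_v$ are transcendental over $L_0$. By induction, $u$ and $v$ are then algebraic over
$$L_0(\lambda_u)=L_0(\lambda_v)=L_0(\lambda_g),$$
and so is $g$.

Finally, suppose that $g=uv$ or $g=u/v$ is binary. The weights of its incoming edges are $\pm\rho_u/\rho_g$ and $\pm\rho_v/\rho_g$. Since $L_0(h,\lambda_h)=L_0(h,\rho_h)$ for every node $h$, the same argument applies with $\rho$ in place of $\lambda$. ∎

Let $L$ be obtained from $L_0$ by adjoining $g$ and $\lambda_g$ for every unary node $g$. Lemmas 1 and 2 give
$$\operatorname{trdeg}_F L\le B+U+m-N-\nu(M). \tag{4}$$
We now show that $L$ must be large.

**Lemma 3.** *For every $|\alpha|\ge1$, all entries of $(\partial^\alpha M)\mathbf a$ are algebraic over $L$.*

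*Proof.* Suppose that one such entry $z$ is transcendental over $L$. We construct an expansion of $E$ in which $z$ has a pole, and then show that none of these entries can have a pole.

*Step 1: Laurent expansions.* Extend $z$ to a transcendence basis $z,z_2,\dots,z_r$ of $E/L$. Let $\kappa$ be an algebraic closure of $L(z_2,\dots,z_r)$. The field $E$ is finite over $L(z,z_2,\dots,z_r)$, and the field of Puiseux series in $1/z$ over $\kappa$ is algebraically closed. We may therefore regard $E$ as a subfield of $\kappa((\varepsilon))$, with $L\subset\kappa$ and $z=\varepsilon^{-k}$ for some $k\ge1$.

Write $\operatorname{ord}$ for the order in $\varepsilon$. Then $\operatorname{ord}z<0$, and every nonzero element of $L$ has order $0$. Call a node $g$ *small* if $\operatorname{ord}g>\operatorname{ord}\lambda_g$.

*Step 2: normalized differentials.* Take differentials over $K$, with basis $\mathrm dx_1,\dots,\mathrm dx_n,\mathrm da_1,\dots,\mathrm da_N$, and put
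$$\omega_g=\mathrm dg/\lambda_g.$$
Let $S=F[\Gamma\cap L]$, a subring of $L$. We claim that all coordinates of every $\omega_g$ lie in $S$.

For an input, this follows from Lemma 1. For a binary node, (2) gives $\omega_g=\sum_{u\to g}w\,\omega_u$. For a unary node with scalar operand $\sigma$, we have
$$\omega_g=w\,\omega_u+\theta\,\mathrm d\sigma,$$
where $\theta=\pm1/\lambda_g$ for $+,-$ and $\theta=\pm g/(\sigma\lambda_g)$ for $\times,\div$. In both cases $\theta\in S$, by the definition of $L$. The coordinates of $\mathrm d\sigma$ lie in $F$, so the claim follows by induction.

*Step 3: derivations that fix the small nodes.* Let $\Sigma$ be the $L$-span of the $\omega_g$ with $g$ small. We show that $\Sigma$ meets the $L$-span of the $\mathrm dx_j$ only in zero.

In characteristic zero, $\partial_j$ extends from $F$ to a derivation of $\kappa$. Let $\delta_j$ apply this extension to each coefficient of a Laurent series. Then $\delta_j$ is a $K$-derivation that never decreases order. For a small node, $\omega_g(\delta_j)=\delta_jg/\lambda_g$ therefore has positive order, where zero has order $+\infty$.

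Now suppose that
$$\sum_{g\text{ small}}b_g\omega_g=\sum_j b_j\,\mathrm dx_j$$
with all coefficients in $L$. Evaluating at $\delta_j$ shows that $b_j$ has positive order. Since $b_j\in L$, it is zero.

We can consequently choose a basis of $L^{n+N}$ that consists of:

- some $\omega_g$, with $g$ small, forming a basis of $\Sigma$;
- all the $\mathrm dx_j$;
- some of the $\mathrm da_e$.

Its determinant $\Delta$ is a nonzero element of $S$. Let $\eta_j$ be the member of the dual basis that corresponds to $\mathrm dx_j$, regarded as a $K$-derivation of $E$. By construction and Cramer's rule,
$$\eta_j|_F=\partial_j,\qquad \eta_ja_e\in S[1/\Delta],\qquad \eta_jg=0\ \text{ for every small }g. \tag{5}$$

*Step 4: an invariant ring.* Define
$$\mathcal R=F[\gamma\in\Gamma:\operatorname{ord}\gamma\ge0]\,[1/\Delta].$$
This ring contains $S[1/\Delta]$. All its elements have nonnegative order, because $\operatorname{ord}\Delta=0$. Step 2 and (5) give $\omega_g(\eta_j)\in\mathcal R$ for every node.

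If $g$ is not small, then $\rho_g\in\Gamma$ has nonnegative order, and
$$\eta_jg/g=\rho_g\,\omega_g(\eta_j)\in\mathcal R.$$
If $g$ is small, then $\eta_jg/g=0$. Logarithmic derivatives add under multiplication, so $\eta_j\gamma/\gamma\in\mathcal R$ for all $\gamma\in\Gamma$.

Thus $\eta_j$ maps $F$, and every $\gamma\in\Gamma$ of nonnegative order, into $\mathcal R$. In particular $\eta_j\Delta\in\mathcal R$, and hence $\eta_j(1/\Delta)\in\mathcal R$. We conclude that $\eta_j\mathcal R\subset\mathcal R$.

*Step 5: differentiating the outputs.* Lemma 1 gives $\lambda_{y_i}\in S$, so $\eta_jy_i=\lambda_{y_i}\omega_{y_i}(\eta_j)\in\mathcal R$. Therefore
$$(\partial_jM)\mathbf a=\eta_j\mathbf y-M(\eta_j\mathbf a)\in\mathcal R^m.$$
Moreover, if $(\partial^\alpha M)\mathbf a\in\mathcal R^m$, then
$$(\partial_j\partial^\alpha M)\mathbf a=\eta_j\big((\partial^\alpha M)\mathbf a\big)-(\partial^\alpha M)(\eta_j\mathbf a)\in\mathcal R^m.$$
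By induction, $(\partial^\alpha M)\mathbf a\in\mathcal R^m$ for all $|\alpha|\ge1$. Hence $z\in\mathcal R$, which contradicts $\operatorname{ord}z<0$. ∎

## 5 Arithmetic Lower Bounds

Comparing Lemma 3 with (4) gives our general bound.

**Theorem 1.** *Let $K$ have characteristic zero, let $F=K(x_1,\dots,x_n)$, and let $M\in F^{m\times N}$ have no zero row or column. Every program that computes $M\mathbf a$ uses at least*
$$N+\nu(M)+\tau(M)-m$$
*flops, even if all elements of $F$ are free.*

*Proof.* The entries of the vectors $(\partial^\alpha M)\mathbf a$ with $|\alpha|\ge1$ include $\tau(M)$ linear forms in $\mathbf a$ that are linearly independent over $F$. Such forms are algebraically independent over $F$. By Lemma 3 they are algebraic over $L$, so $\operatorname{trdeg}_FL\ge\tau(M)$. Now (4) gives $B+U\ge N+\nu(M)+\tau(M)-m$. ∎

When all columns lie on coordinate axes, Theorem 1 recovers classical exact counts. It gives $2k$ for evaluating a polynomial of degree $k$, and $2n^2-n$ for a general matrix-vector product. For STTSV, the additional term $\nu(M)$ is almost $N$.

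### 5.1 Lower Bounds for STTSV

**Theorem 2.** *Let $d\ge2$, and let $f_1,\dots,f_N$ be linearly independent forms of degree $d$ in $n$ variables over a field of characteristic zero. Every program that computes $\nabla\sum_e a_ef_e$ from $\mathbf a$ and $\mathbf x$ uses at least $3N-2n$ flops, even if all functions in $F$ are free. If no $f_e$ is a multiple of a power of a single variable, it uses at least $3N-n$ flops.*

*Proof.* Let $M$ have columns $\nabla f_e$, with any zero rows deleted. Then $m\le n$.

No two columns are proportional. Indeed, suppose that $\nabla f_e=h\nabla f_{e'}$ with $h\in F$. Euler's identity gives $f_e=hf_{e'}$. Differentiating gives $f_{e'}\nabla h=0$, so $h\in K$. Linear independence then forces $e=e'$.

A column lies on a coordinate axis only if its form is a multiple of some $x_i^d$. There are at most $n$ such forms among the $f_e$. Thus $\nu(M)\ge N-n$, and $\nu(M)=N$ under the additional hypothesis.

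The matrices $\partial^\alpha M$ with $|\alpha|=d-1\ge1$ are constant. Together they list all the coefficients of the $f_e$, up to nonzero factorials. Hence $\tau(M)=N$, and Theorem 1 gives both bounds. ∎

For STTSV, each $f_e$ is a monomial multiplied by its multinomial coefficient and by $1/d$. A different basis of forms corresponds to an invertible linear encoding of the tensor with constant coefficients, so such encodings do not lower the bound. For $d=3$, Theorem 2 gives
$$3N-2n=\tfrac12n^3+\tfrac32n^2-n.$$

## 6 One Multiplication per Entry

We first handle the entries whose indices are distinct. Let $H$ be any family of $d$-element subsets of $\{1,\dots,n\}$. Let $\partial H$ be the family of $(d-1)$-element sets contained in a member of $H$. Write $x^J=\prod_{j\in J}x_j$, and define
$$y^H_\ell=\sum_{e\in H:\ \ell\in e}a_e\,x^{e\setminus\{\ell\}}. \tag{6}$$
The contribution of these entries to STTSV is $(d-1)!\,\mathbf y^H$.

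Multiplying (6) by $x_\ell$ gives
$$x_\ell\,y^H_\ell=\sum_{e\ni\ell}a_ex^e.$$
In this form, an entry makes the same contribution to all $d$ of its outputs. Algorithm 1 distributes that contribution through two accumulators. Both accumulators retain the largest index of $e$, so multiplication by that coordinate can be postponed.

**Algorithm 1.** Computing $\mathbf y^H$ for $d\ge3$ when $\mathbf x$ has no zero entry.

1. For each $J\in\partial H$, compute $\mu_J=x^J$ and set $r_J=c_J=0$. Set $s_1=\dots=s_n=0$.
2. For each $e\in H$, let $i$ be its largest element, $k$ its smallest and $j$ its second smallest. Perform
$$z=a_e\cdot\mu_{e\setminus\{i\}},\qquad r_{e\setminus\{k\}}\mathrel{+}=z,\qquad c_{e\setminus\{j\}}\mathrel{+}=z.$$
3. For each $J\in\partial H$, compute $x_{\max J}\cdot r_J$ and add it to $s_\ell$ for every $\ell\in J$. Then add $x_{\max J}\cdot c_J$ to $s_{\min J}$.
4. Return $y^H_\ell=s_\ell/x_\ell$ for each $\ell$.

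For $d=3$, the only loop of cubic length is
$$z=a_{ijk}\,\mu_{jk},\qquad r_{ij}\mathrel{+}=z,\qquad c_{ik}\mathrel{+}=z\qquad(i>j>k).$$

**Theorem 3.** *Let $d\ge3$. For every $\mathbf x$, the vector $\mathbf y^H$ can be computed with $n$ zero tests and at most*

- *$|H|+d|\partial H|$ multiplications,*
- *$2|H|+d|\partial H|$ additions,*
- *$n$ divisions.*

*Proof.* First suppose that $\mathbf x$ has no zero entry, and fix $e\in H$. Since $d\ge3$, the indices $i,j,k$ in Step 2 are distinct. The sets $e\setminus\{k\}$ and $e\setminus\{j\}$ both have maximum $i$, and the latter has minimum $k$. Also $x_iz=a_ex^e$.

Through $r_{e\setminus\{k\}}$, Step 3 adds $a_ex^e$ to $s_\ell$ for each $\ell\in e\setminus\{k\}$. Through $c_{e\setminus\{j\}}$, it adds the same quantity to $s_k$. Therefore $s_\ell=\sum_{e\ni\ell}a_ex^e$, and Step 4 returns (6).

Step 1 uses $d-2$ multiplications per member of $\partial H$. Step 2 uses one multiplication and two additions per member of $H$. Step 3 uses two multiplications and $d$ additions per member of $\partial H$. These give the stated counts.

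For general $\mathbf x$, find $Z=\{\ell:x_\ell=0\}$. An entry with at least two indices in $Z$ contributes nothing. An entry with $e\cap Z=\{\ell\}$ contributes only $a_e\mu_{e\setminus\{\ell\}}$ to $y^H_\ell$, at a cost of one multiplication and one addition. Process the remaining entries by Algorithm 1, and perform Step 4 only for $\ell\notin Z$. None of the counts increases. ∎

**Corollary 1.** *Fix $d\ge3$, and work in characteristic zero.*

*(a) The optimal cost of dense STTSV lies between $3N-2n$ and $3N+O(n^{d-1})$. It is therefore $3n^d/d!+O(n^{d-1})$.*

*(b) For any support $H$, the optimal cost of computing $\mathbf y^H$, with the $a_e$ as independent inputs, lies between $3|H|-n$ and $3|H|+2d|\partial H|+n$.*

*Proof.* Part (b) combines Theorem 3 with Theorem 2 for the forms $x^e$.

For (a), let $H$ consist of all $d$-element subsets, so that $|\partial H|=O(n^{d-1})$. Compute $(d-1)!\,\mathbf y^H$ by Theorem 3. There are $O(n^{d-1})$ entries with a repeated index, and each can be processed directly with $O(1)$ flops. The lower bound is Theorem 2. ∎

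Part (b) determines the leading term whenever $|\partial H|+n=o(|H|)$. For example, take $H$ to be complete $d$-partite. Then $\mathbf y^H$ consists of the $d$ contractions of a nonsymmetric tensor with vectors along all modes but one. As all its dimensions grow, computing these contractions together also costs $3+o(1)$ flops per entry.

The divisions do not amplify rounding errors. Assume the standard floating-point model with unit roundoff $u$ and no underflow or overflow [8]. Each term of (6) passes through at most $t=d+1+n+2|\partial H|$ roundings, and division by $x_\ell$ removes a factor present in every term of $s_\ell$. If $tu<1$, the computed result satisfies
$$|\widehat y^{\,H}_\ell-y^H_\ell|\le\frac{tu}{1-tu}\sum_{e\ni\ell}|a_e|\,|x^{e\setminus\{\ell\}}|.$$
This has the same form as the error bound for direct summation.

## 7 Parallel Algorithm

Let $d=3$, let $q$ be a prime power, and put $P=q(q^2+1)$. Assume that $(q+1)P$ divides $n$. We work in the distributed-memory model of [1], with unrestricted local memory, and use the following facts from Sections 6 and 7 of that paper.

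The indices are divided into $q^2+1$ row blocks of length $b=n/(q^2+1)$. A Steiner system assigns $q+1$ row blocks to each processor $p$. We call their union $I_p$. Each row block is assigned to $q(q+1)$ processors, which share its entries of $\mathbf x$ and $\mathbf y$ equally.

Each processor owns $(q+1)q(q-1)/6$ tensor blocks with three distinct block indices and $q$ tensor blocks with exactly two equal block indices. All their indices lie in $I_p$, and together these assignments partition the blocks of the two types.

There is a point-to-point schedule that gives every processor $\mathbf x$ on $I_p$. There is another that sums partial output vectors supported on the sets $I_p$. In each schedule, every processor sends and receives
$$n\frac{q+1}{q^2+1}-\frac nP \tag{7}$$
words.

We make one change to this distribution. The distinct entries of each central block $(i,i,i)$ are divided as evenly as possible among the $q(q+1)$ processors assigned row block $i$. This balances the work even for fixed $P$.

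**Algorithm 2.** Parallel STTSV on processor $p$.

1. Gather $\mathbf x$ on $I_p$.
2. Let $H_p$ be the set of locally stored entries with distinct indices. Compute $2\mathbf y^{H_p}$ by Theorem 3.
3. Add the contributions of the local entries with a repeated index directly.
4. Sum the partial outputs across processors.

Every tensor entry is processed exactly once, so the algorithm is correct.

### 7.1 Computational Cost Analysis

All processors store the same number of entries outside the central blocks. Each also holds a share of $q+1$ central blocks, and each share exceeds the average by less than one entry. A processor therefore stores at most $N/P+q+1$ entries.

We have $|I_p|=(q+1)b=O(n/P^{1/3})$. Both $|\partial H_p|$ and the number of local entries with a repeated index are $O(|I_p|^2)$. Step 4 takes at most $|I_p|$ additions per processor. By Theorem 3, the total on each processor is at most
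$$3\left(\frac NP+q+1\right)+O(|I_p|^2)=\frac{n^3}{2P}+O\!\left(\frac{n^2}{P^{2/3}}\right).$$

### 7.2 Communication Cost Analysis

Steps 2 and 3 read only local tensor entries and $\mathbf x$ on $I_p$. Their output is supported on $I_p$. The two schedules of [1] therefore apply unchanged, and each costs (7). Together with Theorem 2, this proves the following result.

**Theorem 4.** *Let $q$ be a prime power, let $P=q(q^2+1)$, and suppose that $(q+1)P$ divides $n$. Algorithm 2 computes an order-three STTSV with at most*
$$\frac{n^3}{2P}+O\!\left(\frac{n^2}{P^{2/3}}\right)$$
*flops per processor. Each processor sends and receives*
$$2\left(n\frac{q+1}{q^2+1}-\frac nP\right)$$
*words. In every exact parallel algorithm in the model of Section 3.1, regardless of its communication, some processor performs at least $(3N-2n)/P\ge n^3/(2P)$ flops.*

Algorithm 2 is thus within a factor $1+O(P^{1/3}/n)$ of the optimal arithmetic cost. Its communication equals that of the algorithm in [1]. It is not atomic, so the communication lower bound of [1] does not apply to it directly.

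## 8 Conclusion

For every fixed order $d\ge3$, STTSV needs asymptotically three flops per stored entry, and three suffice. In order three, this cost is attainable with the communication of the tetrahedral block algorithm. There is thus no need to trade that communication cost for less arithmetic.

Our measure counts a fused multiply-add as two flops. Where it costs the same as one addition, the four-flop scheme of Section 2 already takes two instructions per entry, and we claim no speedup. The lower bound also concerns a single product. It does not cover amortization over many vectors, nonlinear preprocessing of the tensor, or storage of additional linear combinations of its entries.

Two gaps remain. First, Algorithm 1 uses divisions, while the best division-free algorithm we know uses $4N+O(n^{d-1})$ flops. The elimination of divisions in [7] does not preserve the leading constant, and we do not know whether the division-free constant exceeds $3$.

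Second, for $d=2$, Theorem 2 gives $(3n^2-n)/2$ flops, against $2n^2-n$ for the usual symmetric matrix-vector product. If the products $x_ix_j$ are free, scaling each entry by $x_ix_j$ and dividing at the end attains the lower bound up to $O(n)$. Any stronger leading constant for matrices must therefore account for operations on the vector alone.

## References

[1] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, K. Rouse and M. Vérité. Minimizing communication for parallel symmetric tensor times same vector computation. arXiv:2506.15488, 2025.

[2] S. G. Aksoy, I. Amburg and S. J. Young. Scalable tensor methods for nonuniform hypergraphs. arXiv:2306.17825, 2023.

[3] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* 22 (1983), 317–330.

[4] E. G. Belaga. On the computation of values of polynomials in one variable with preliminary treatment of the coefficients. *Problemy Kibernetiki* 5 (1961), 7–15.

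[5] A. Borodin. Horner's rule is uniquely optimal. In *Theory of Machines and Computations*, Academic Press, 1971, 45–58.

[6] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[7] V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik* 264 (1973), 184–202.

[8] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, second edition. SIAM, 2002.

[9] M. Kaminski, D. G. Kirkpatrick and N. H. Bshouty. Addition requirements for matrix and transposed matrix products. *Journal of Algorithms* 9 (1988), 354–364.

[10] D. G. Kirkpatrick and Z. M. Kedem. Adequate requirements for rational functions. *SIAM Journal on Computing* 6 (1977), 188–199.

[11] V. Ya. Pan. Methods of computing values of polynomials. *Russian Mathematical Surveys* 21 (1966), 105–136.

[12] M. D. Schatz, T. M. Low, R. A. van de Geijn and T. G. Kolda. Exploiting symmetry in tensors for high performance: multiplication with symmetric tensors. arXiv:1301.7744, 2013.

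[13] M. Shaw and J. F. Traub. On the number of multiplications for the evaluation of a polynomial and some of its derivatives. *Journal of the ACM* 21 (1974), 161–167.

[14] S. Shivakumar, I. Amburg, S. G. Aksoy, J. Li, S. J. Young and S. Aluru. Fast parallel tensor times same vector for hypergraphs. arXiv:2311.08595, 2023.

[15] E. Solomonik and J. Demmel. Fast bilinear algorithms for symmetric tensor contractions. *Computational Methods in Applied Mathematics* 21 (2021), 211–231.

[16] S. Winograd. On the number of multiplications necessary to compute certain functions. *Communications on Pure and Applied Mathematics* 23 (1970), 165–179.

[17] K. Ye and L.-H. Lim. Fast structured matrix computations: tensor rank and Cohn–Umans method. arXiv:1601.00292, 2016.
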